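# The Gaussian MAC at high user density: beyond Fano's inequality and silent users

Claude

*Autonomous unpublished manuscript*

**Abstract**—On the Gaussian multiple-access channel with $\mu$ users per dimension, $M$ messages per user and per-user error $\epsilon$, the minimal energy-per-bit grows exponentially in $\mu$. Is the exponent the one given by Fano's inequality, as numerical comparisons suggest? We show that it never is. Nor is it the exponent obtained by silencing some users and decoding the rest, although that rule becomes exact as $M\to\infty$. We give a converse, valid for all codes, in which logarithmic Sobolev inequalities remove the binary entropy term from Fano's inequality.

The same approach determines the largest density at which users can beat guessing by a vanishing margin $\delta$. For $M\ge3$ and energy $b^2\to\infty$, it is asymptotic to $\frac{9}{8\pi M\delta^2}\big(2+\frac{\ln b}{\ln(1/\delta)}\big)$, where $9/(8\pi)$ is the Gaussian propeller constant. Fano's bound overestimates this density by a factor of order $\ln(1/\delta)$.

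## I. INTRODUCTION

We study two questions about the many-user Gaussian multiple-access channel (MAC) of Polyanskiy [1]. Zadik, Polyanskiy and Thrampoulidis [2] proved an achievability bound for this channel and observed that, for 100-bit payloads, it numerically meets the Fano converse once the density is large enough. Our first question is whether that converse gives the true high-density asymptote. Write the minimal energy-per-bit as $e^{2\mu\rho+o(\mu)}$. Fano's inequality bounds the slope $\rho$ from below by the rate-distortion function of a uniform message. Time division with some users switched off bounds it from above by the chord of that function. Later work improved achievability by spatial coupling [3], [4], and gave stronger converses for restricted codebook ensembles under fading [5]. To our knowledge, neither bound on the slope has been improved.

We show that both bounds are strict for every payload and every nontrivial error rate. We also show that the slope lies within $3\epsilon$ of $(1-\epsilon)\ln M$, and that the difference vanishes as $M\to\infty$. Thus the saving of order $\epsilon\ln(1/\epsilon)$ permitted by Fano's inequality cannot be realized.

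The second question concerns a channel so overloaded that messages are decoded only slightly better than by guessing. How many users can it hold? We find the exact first-order answer for every rate of growth of the energy. A matching code lets large groups of users share signals and conveys only the sum of each group.

These are high-density results, and they do not visibly change the curves plotted in [2]. We do not determine the slope for a fixed pair $(M,\epsilon)$.

Fano's inequality is loose here because the channel can only add the users' signals, and addition is a poor lossy compressor. The closest earlier result is Ancheta's theorem [6], [7], recently extended to biased sources by Wu [8]: among $\mathbb F_2$-linear encoders, discarding some bits and describing the rest losslessly is optimal. Our encoders are arbitrary maps into $\mathbb R^n$, and the analogous statement is false for them.

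Our converses use the chain rule in a random order, as in the EXIT area theorem [9]. Kudekar et al. [10] combined that theorem with the analysis of Boolean functions to study erasure channels. We also use the variance drop for partial sums of independent variables [11], and the level-one argument behind the "$2/\pi$ theorem" [12] and its extension to partitions [13]. A logarithmic information cost for tracking a sum of random bits appears in the streaming bounds of [14]. Decoding integer sums of signals is familiar from compute-and-forward [15].

*Notation:* Information is measured in nats, $h$ is the binary entropy, and $\|\cdot\|$ is the Euclidean norm. For $M\ge2$ put
$$R_M(\epsilon)=\ln M-h(\epsilon)-\epsilon\ln(M-1),\qquad T_M(\epsilon)=\Big(1-\frac{M\epsilon}{M-1}\Big)\ln M,$$
with $R_M(\epsilon)=0$ for $\epsilon>1-1/M$. The function $R_M$ is convex and nonincreasing, and $R_M<T_M$ on $(0,1-1/M)$.

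## II. PROOF TECHNIQUES: DECODING WITH PART OF THE INTERFERENCE

We begin with a problem about one user. Let $W,W_1,\dots,W_N$ be independent and uniform on $[M]$. Fix $c_1,\dots,c_M\in\mathbb R^n$, let $X_i\in\mathbb R^n$ be any function of $W_i$, and let $Z\sim\mathcal N(0,I_n)$ be independent of the messages. A decoder $g$ outputs
$$V=g\Big(c_W+\sum_iX_i+Z\Big)\in[M].$$
Write $\epsilon=\mathbb P[V\ne W]$ and $e_w=\mathbb P[V\ne w\mid W=w]$, and let $p_w$ be the law of $V$ given $W=w$. We call these data an *instance*. All bounds in this section are uniform over $N$, $n$, the signals and the decoder.

Let $B$ be a Brownian motion with $B_1=Z$. Give the interferers independent uniform labels $U_i\in[0,1]$, and define
$$A_t=\{i:U_i\le t\},\qquad O_t=\Big(A_t,\ c_W+\sum_{i\in A_t}X_i+B_t\Big).$$
Set $I(t)=I(W;O_t)$ and $H(t)=H(W|O_t)=\ln M-I(t)$. An observer of $O_t$ can simulate the missing interference and noise. Hence $I(t)$ is nonincreasing, $W\to O_t\to V$ is a Markov chain, and
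$$I(t)\ge I(W;V)\ge R_M(\epsilon). \tag{1}$$
Our aim is to improve on (1) when $t<1$.

Let $\pi_t(\cdot|A,y)$ be the law of $g(y+\sum_{i\notin A}X_i+B_1-B_t)$, and abbreviate $\pi_t=\pi_t(\cdot|O_t)$. Because the channel is additive,
$$\pi_t(v)=\mathbb P[V=v\mid W,A_t,(W_i)_{i\in A_t},B_t]. \tag{2}$$
Decompose a square-integrable function $f$ of $(W_1,\dots,W_N,Z)$ as $\sum_{k\ge0}f^{(k)}$ by total degree, using the Efron–Stein decomposition in the messages and Hermite polynomials in $Z$. Then $\hat f=\mathbb E[f\mid A_t,(W_i)_{i\in A_t},B_t]$ satisfies
$$\mathbb E\hat f^{\,2}=\sum_{k\ge0}t^k\,\mathbb E\big(f^{(k)}\big)^2. \tag{3}$$
Indeed, a term involving $k_1$ messages survives with probability $t^{k_1}$, and conditioning on $B_t$ multiplies the second moment of a Hermite term of degree $k_2$ by $t^{k_2}$. The terms remain orthogonal.

**Lemma 1** (Fano without the binary entropy). *Every instance satisfies*
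$$\int_0^1H(t)\,dt\le\epsilon(\ln M+3).$$

*Proof.* Given $W=w$, let $f=\mathbf 1\{V\ne w\}$, so that $\hat f=1-\pi_t(w)$ by (2). For any $\theta_1,\dots,\theta_M\in[0,1]$, consider the trial posterior proportional to $\pi_t(v)+\theta_v(1-\pi_t(v))$. Its normalizing constant is at most $1+\sum_v\theta_v$. The power series of the logarithm gives
$$-\ln(1-(1-\theta)x)\le x+x^2\ln(1/\theta),\qquad 0\le x\le1.$$
Since cross-entropy dominates entropy,
$$H(t)\le\sum_v\theta_v+\epsilon+\mathbb E\big[\hat f^{\,2}\ln(1/\theta_W)\big], \tag{4}$$
with the convention $0\cdot\infty=0$.

We use two logarithmic Sobolev inequalities. For the standard Gaussian law, $\operatorname{Ent}(u^2)\le2\,\mathbb E\|\nabla u\|^2$ [16]. For the uniform law on $[M]$, $\operatorname{Ent}(u^2)\le\frac{M\ln(M-1)}{M-2}\operatorname{Var}u$, where the constant is $2$ if $M=2$ [17, Thm. A.1]. Both constants are at most $\ln(4M)$, so tensorization gives
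$$\operatorname{Ent}(u^2)\le\ln(4M)\sum_kk\,\mathbb E\big(u^{(k)}\big)^2. \tag{5}$$

Choose $\theta_w=e_w/(e_w+4M-1)$. Condition on a value $w$ with $e_w>0$, and put $\lambda=\ln(1/\theta_w)$, so that $\mathbb Ee^{\lambda f}=4M$. Let $u=\sum_kf^{(k)}/(k+1)$. By (3),
$$r:=\int_0^1\mathbb E\hat f^{\,2}dt=\mathbb E[fu]=\mathbb Eu^2+\sum_kk\,\mathbb E\big(u^{(k)}\big)^2.$$
The variational formula for entropy and (5) give
$$\lambda\,\mathbb E[fu^2]\le\operatorname{Ent}(u^2)+\mathbb Eu^2\cdot\ln\mathbb Ee^{\lambda f}\le r\ln(4M).$$
By Cauchy–Schwarz, $r^2\le e_w\mathbb E[fu^2]$. Therefore $\lambda r\le e_w\ln(4M)$. Finally, $\sum_v\theta_v\le M\epsilon/(4M-1)\le2\epsilon/7$. Integrating (4) gives the bound $\epsilon(\ln M+\ln4+9/7)$, and $\ln4+9/7<3$. $\square$

**Lemma 2** (Two limits). *Let $\eta>0$.*

*(a) For each $M$ there is $t_0\in(0,1)$ such that every instance has $I(t_0)\ge T_M(\epsilon)-\eta$.*

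*(b) For each $t\in(0,1)$ and all sufficiently large $M$, every instance has $H(t)\le\epsilon\ln M+\eta$.*

*Proof.* (a) Otherwise there are instances with $t\to0$ and $I(t)<T_M(\epsilon)-\eta$. Pass to a subsequence along which the vectors $p_w$ converge, say to $p_w^\infty$, and $\epsilon\to\epsilon^\infty$. By (2) and (3), $\mathbb E\|\pi_t-p_W\|^2\le t$. Lower semicontinuity of mutual information then gives $\liminf I(t)\ge H(p_W^\infty)$, the entropy of the discrete random vector $p_W^\infty$.

Suppose this vector takes $k$ values, with multiplicities $m_1,\dots,m_k$. Then $\sum_wp_w^\infty(w)\le k$, so $M-k\le M\epsilon^\infty$. Convexity gives $m\ln m\le\frac{m-1}{M-1}M\ln M$ on $[1,M]$. Hence
$$H(p_W^\infty)=\ln M-\frac1M\sum_im_i\ln m_i\ge\Big(1-\frac{M-k}{M-1}\Big)\ln M\ge T_M(\epsilon^\infty),$$
a contradiction.

(b) We may assume $H(t)\ge\epsilon\ln M$. Let $E=\mathbf 1\{V\ne W\}$. Since
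$$H(t)=H(W|O_t,V)\le H(E|O_t)+\epsilon\ln M,$$
it suffices to prove that $H(E|O_t)\to0$ uniformly as $M\to\infty$.

*Errors are nearly determined by the message.* By (3), $\mathbb E[\hat f^{\,2}|W=w]\le e_w-(1-t)e_w(1-e_w)$. Using (4) with $\theta_v=1/M$, we get
$$\nu:=\mathbb E\min(e_W,1-e_W)\le2\,\mathbb E[e_W(1-e_W)]\le\frac4{(1-t)\ln M}.$$
With $\mathcal G=\{w:e_w\le1/2\}$, we have $\mathbb P[E\ne\mathbf 1\{W\notin\mathcal G\}]=\nu$.

*Messages outside $\mathcal G$ have small posterior probability.* Let $P_v(A,y)$ be the posterior probability of $v$ when $O_t=(A,y)$, and write $P_v=P_v(O_t)$. The event $E=0$ contributes $\mathbb E[-P_V\ln P_V]\le1/e$ to $H(t)=\mathbb E[-\ln P_W]$. Our assumption therefore gives $\mathbb E[E\ln(MP_W)]\le1/e$. The negative part of $\ln(MP_W)$ has mean at most $1/e$, because $-x\ln x\le1/e$. So the positive part of $E\ln(MP_W)$ has mean below $1$, and for $C>1$,
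$$\mathbb P[W\notin\mathcal G,\ MP_W>C]\le\nu+1/\ln C. \tag{6}$$

*Such messages are rarely confused with messages in $\mathcal G$.* Write $O_t=(A_t,c_W+\Xi)$. Draw $W'$ from the posterior, independently of everything else given $O_t$, and set $\Xi'=\Xi+c_W-c_{W'}$. Then $(A_t,\Xi')$ has the same law as $(A_t,\Xi)$.

Let $u,v,w$ be independent uniform messages, independent of $(A_t,\Xi)$. The law of $(A_t,\Xi,W',W)$ has density $\omega_w=MP_v(A_t,c_w+\Xi)$ with respect to that of $(A_t,\Xi,v,w)$. Put $k_w=\omega_w\mathbf 1\{w\in\mathcal G,\ \omega_w\le C\}$, and define $k_u$ in the same way. Then
$$\beta:=\mathbb P[W\in\mathcal G,\ MP_{W'}\le C]=\mathbb Ek_w,\qquad\beta^2\le\mathbb E[k_wk_u].$$
The point $y=\Xi+c_w+c_u-c_v$ is symmetric in $u$ and $w$, and
$$1\le\mathbf 1\{u=w\}+(1-\pi_t(u|A_t,y))+(1-\pi_t(w|A_t,y)).$$
Multiply by $k_wk_u$ and take expectations. By symmetry and the bounds $k_w\le\omega_w$ and $k_u\le C\mathbf 1\{u\in\mathcal G\}$,
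$$\beta^2\le\frac CM+2C\,\mathbb E\big[\mathbf 1\{u\in\mathcal G\}\big(1-\pi_t(u|A_t,c_u+\Xi')\big)\big]\le\frac CM+2C\nu.$$

Take $C=\sqrt{\ln M}$. Then $\beta\to0$, and (6), applied to $W'$, gives $\mathbb P[W\in\mathcal G,W'\notin\mathcal G]\to0$. The pair $(W,W')$ is exchangeable, so $\mathbf 1\{W'\notin\mathcal G\}$ equals $E$ with probability tending to one. This estimate is generated from $O_t$, so $H(E|O_t)\to0$. $\square$

The last lemma involves the constant
$$\kappa_M=\sup\Big\{\big(\mathbb E\max_v\xi_v\big)^2:\ \xi\text{ centered Gaussian in }\mathbb R^M,\ \mathbb E\|\xi\|^2\le1\Big\}. \tag{7}$$
Clearly $\kappa_2=1/\pi$ and $\kappa_M\le1$. The propeller theorem states that $\kappa_M=9/(8\pi)$ for all $M\ge3$. It was conjectured by Khot and Naor, who proved the case $M=3$ [13]. The case $M=4$ is in [18], and the general case is in [19], [20]. Our proofs use only the definition (7).

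**Lemma 3** (Weak decoders). *Fix $M$ and let $\delta=1-1/M-\epsilon$. Uniformly over instances, as $\delta\downarrow0$,*
$$\int_{\delta^2}^1I(t)\,dt\ge(1-o(1))\frac{M\delta^2}{\kappa_M}\ln\frac1\delta.$$

*Proof.* Put $\ell=\ln(1/\delta)$ and $\bar p=\mathbb Ep_W$. By (1) we may assume $I(W;V)\le M\delta^2\ell/\kappa_M$. Pinsker's inequality then gives $\mathbb E\|p_W-\bar p\|^2=O(\delta^2\ell)$. We will show that, uniformly in $t\in[\delta^2\ell^2,1/\ell]$,
$$I(t)\ge(1-o(1))\frac s2,\qquad s:=\frac{M\delta^2}{\kappa_Mt}. \tag{8}$$
Integrating (8) proves the lemma.

*Removing influential interferers.* Let $F\in\mathbb R^M$ be the indicator vector of $V$. Given $W$, its degree-one part is $\sum_iF_i+GZ$, where
$$F_i=\mathbb E[F|W,W_i]-p_W,\qquad G=\mathbb E[FZ^T|W].$$
We have $\sum_i\mathbb E[\|F_i\|^2|W]\le1$. Thus $J=\{i:\mathbb E\|F_i\|^2>t\sqrt\ell\}$ meets $A_t$ with probability at most $\ell^{-1/2}$. The event $A_t\cap J=\emptyset$ is observable and independent of all messages and noise. Conditioning on it costs a factor $1-o(1)$ in (8), and we do so from now on.

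We still have $\mathbb E[\pi_t|W]=p_W$, and (3) holds with the terms involving $J$ deleted. Consequently,
$$\pi_t-\bar p=\Lambda_t+D,\qquad\Lambda_t=\sum_{i\in A_t}F_i+GB_t,$$
where $\mathbb E\|D\|^2\le\mathbb E\|p_W-\bar p\|^2+t^2=O(t/\ell)$.

*Moments of the linear part.* For $i\notin J$ we have $\|F_i\|^2\le M^2t\sqrt\ell=o(1)$ pointwise, because $(W,W_i)$ is uniform on $M^2$ values. Let $\Lambda=\sum_{i\notin J}F_i+GZ$ and $\sigma_w^2=\mathbb E[\|\Lambda\|^2|W=w]\le1$. Since $\Lambda$ is an orthogonal projection of $F$,
$$\sigma_w^2=\mathbb E[\langle F,\Lambda\rangle|W=w]\le\mathbb E[\max_v\Lambda(v)|W=w]\le\sqrt{\kappa_M}\,\sigma_w+o(1).$$
For the last step, take any sequence of instances and pass to a subsequence along which the conditional covariance of $\Lambda$ converges. Lindeberg's theorem gives a Gaussian limit, and bounded second moments give convergence of the expected maximum. Then (7) applies.

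It follows that $\mathbb E\|\Lambda_t\|^2\le(\kappa_M+o(1))t$. Given $W$, the summands of $\Lambda_t$ are independent and centered, so also
$$\mathbb E\Lambda_t(v)^4\le3t^2+t\sum_{i\notin J}\mathbb EF_i(v)^4=O(t^2\sqrt\ell).$$

*A test function.* Let $\lambda=s/\delta$ and $\varphi=\lambda(\pi_t-\bar p)$. Note that $\lambda^2t=Ms/\kappa_M=O(\ell^{-2})$. For an independent uniform message $\bar W$,
$$\mathbb E\varphi(W)=s,\qquad\mathbb E\varphi(\bar W)=0,\qquad\mathbb E\varphi(\bar W)^2\le(1+o(1))s.$$
Fix $a>0$ and let $\psi$ be $\varphi$ clipped to $[-a,a]$. Then
$$|\varphi(v)-\psi(v)|\le8a^{-3}\lambda^4\Lambda_t(v)^4+2a^{-1}\lambda^2D(v)^2,$$
and the right side has mean $O(s^2\sqrt\ell+s/\ell)=o(s)$. The Donsker–Varadhan formula bounds the mutual information from below by
$$\mathbb E\psi(W)-\ln\mathbb Ee^{\psi(\bar W)}\ge\mathbb E\psi(W)-\mathbb E\psi(\bar W)-\frac{e^a}2\mathbb E\psi(\bar W)^2\ge s\Big(1-\frac{e^a}2-o(1)\Big).$$
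Letting $a\downarrow0$ proves (8). $\square$

## III. THE HIGH-DENSITY SLOPE

### A. Problem formulation

There are $K$ users with independent uniform messages $W_j\in[M]$. User $j$ sends a function $X_j\in\mathbb R^n$ of its message, with $\|X_j\|\le b$ always. From $Y=\sum_jX_j+Z$, where $Z\sim\mathcal N(0,I_n)$, the receiver forms estimates $\hat W_j$. The per-user probability of error (PUPE) is the average of $\epsilon_j=\mathbb P[\hat W_j\ne W_j]$. The density is $\mu=K/n$, and the energy-per-bit is $b^2/(2\log_2M)$.

Let $\mu^*(M,b,\epsilon)$ be the supremum of the densities of codes with PUPE at most $\epsilon$, over all blocklengths. Define
$$\underline\rho(M,\epsilon)=\liminf_{b\to\infty}\frac{\ln b}{\mu^*(M,b,\epsilon)},\qquad\overline\rho(M,\epsilon)=\limsup_{b\to\infty}\frac{\ln b}{\mu^*(M,b,\epsilon)}.$$

*Remark 1.* Copies of a code can be placed in disjoint time slots, so $\mu^*$ also describes the limit $n\to\infty$. Thus $\underline\rho$ and $\overline\rho$ are the lower and upper limits of $\frac1{2\mu}\ln\mathcal E^*(M,\mu,\epsilon)$ as $\mu\to\infty$, where $\mathcal E^*$ is the minimal energy-per-bit of [2].

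### B. New bounds

Each user $j$ defines an instance of Section II, with the other users as interferers. Denote its information function by $I_j(t)$.

**Lemma 4** (Chain rule). *For every code and every $\tau\in(0,1]$,*
$$\frac1{2\mu}\ln\Big(1+\frac{\mu b^2}\tau\Big)\ge\frac1K\sum_j\int_\tau^1I_j(t)\,dt. \tag{9}$$

*Proof.* Let $Y'=\sum_jX_j+B_\tau$. The covariance of $\sum_jX_j$ has trace at most $Kb^2$, so
$$I(W_1,\dots,W_K;Y')\le\frac n2\ln(1+\mu b^2/\tau).$$
Expand the left side by the chain rule, in decreasing order of independent uniform labels $U_j$, and average over the labels. When $U_j=t$, subtracting the signals already conditioned on leaves $X_j+\sum_{i:U_i<t}X_i+B_\tau$. For $t\ge\tau$, adding independent noise turns this into the observation defining $I_j(t)$. Data processing completes the proof. $\square$

**Theorem 5** (Non-asymptotic converse). *Every code with PUPE at most $\epsilon$ satisfies*
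$$\frac{1+\ln(1+2\mu^2b^2\ln M)}{2\mu}\ge(1-\epsilon)\ln M-3\epsilon.$$

*Proof.* Put $\tau=1/(2\mu\ln M)$. If $\tau>1$, the left side exceeds $\ln M$. Otherwise, Lemma 1 shows that the right side of (9) is at least $(1-\tau)\ln M-\epsilon(\ln M+3)$. Rearrange. $\square$

**Theorem 6** (Slope). *For every $M\ge2$ and $0<\epsilon<1-1/M$,*
$$R_M(\epsilon)<\underline\rho(M,\epsilon)\le\overline\rho(M,\epsilon)<T_M(\epsilon). \tag{10}$$
*Moreover, there is a sequence $\eta_M\to0$, independent of $\epsilon$, such that both $\rho=\underline\rho$ and $\rho=\overline\rho$ satisfy*
$$0<(1-\epsilon)\ln M-\rho(M,\epsilon)\le\min\{3\epsilon,\eta_M\}. \tag{11}$$

*Proof. Lower bounds.* Suppose $\frac1K\sum_j\int_0^1I_j(t)\,dt\ge r$ for all codes with PUPE at most $\epsilon$. For $b\ge1$, (9) gives
$$2\mu(r-\tau\ln M)\le2\ln b+\ln(1+\mu/\tau).$$
Letting $b\to\infty$ and then $\tau\to0$ shows that $\underline\rho\ge r$. We apply this three times.

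First, let $\eta=\frac12(T_M(\epsilon)-R_M(\epsilon))>0$ and take $t_0$ from Lemma 2(a). Since $T_M$ is affine and decreasing, the average of $I_j(t)$ is at least $R_M(\epsilon)+\eta$ for $t\le t_0$. For all other $t$ it is at least $R_M(\epsilon)$, by (1) and convexity. Thus $\underline\rho\ge R_M(\epsilon)+t_0\eta$.

Second, Lemma 1 gives $\underline\rho\ge(1-\epsilon)\ln M-3\epsilon$.

Third, fix any $\eta\in(0,1)$ and let $M$ be large. Lemma 2(b) and monotonicity give $I_j(t)\ge(1-\epsilon_j)\ln M-\eta$ for $t\le1-\eta$. Fano's inequality gives $I_j(t)\ge(1-\epsilon_j)\ln M-\ln2$ for all $t$. Hence $\underline\rho\ge(1-\epsilon)\ln M-2\eta$, uniformly in $\epsilon$.

*Upper bound.* We use one real dimension and three kinds of users. To each kind we attach a pair (error rate, cost).

- A *silent* user sends zero. Its pair is $(1-1/M,\,0)$.
- A *single* user sends the digit $W_j-1$, of radix $M$. Its pair is $(0,\,\ln M)$.
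- A *group* of $L$ users shares a digit of radix $L+1$, to which each adds $\mathbf 1\{W_j=1\}$. If the digit is $S$, the receiver declares message $1$ for the whole group when $S>L/M$, and message $2$ otherwise. The pair is $\big(\epsilon^{(L)},\,\frac1L\ln(L+1)\big)$, where $\epsilon^{(L)}$ is the resulting error rate.

The expected number of correct decisions in a group is
$$\mathbb E\max\Big\{S,\frac{L-S}{M-1}\Big\}\ge\frac LM+\mathbb E\Big(S-\frac LM\Big)_+.$$
The last term is of order $\sqrt L$ by the central limit theorem. So $T_M(\epsilon^{(L)})$ is at least of order $L^{-1/2}$, which exceeds $\frac1L\ln(L+1)$ for large $L$. Fix such an $L$. The lower boundary of the triangle spanned by the three pairs lies strictly below $T_M$ throughout $(0,1-1/M)$.

Choose a point $(\epsilon',r)$ of this triangle with $\epsilon'<\epsilon$ and $r<T_M(\epsilon)$, and mix the three kinds in the corresponding proportions. Assign the digits their place values in a mixed-radix integer, and scale all signals by $\Delta$. Rounding recovers every digit unless $|Z|\ge\Delta/2$. For large fixed $\Delta$ and all large $K$, the PUPE is at most $\epsilon$. Every amplitude is at most $\Delta$ times the product of the radices, which is $e^{Kr+O(1)}$. Therefore $\overline\rho\le r$.

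Since $T_M(\epsilon)\le(1-\epsilon)\ln M$, this also proves the first inequality in (11). $\square$

### C. Discussion

*a) Converse bounds:* The usual converse is $\frac1{2\mu}\ln(1+\mu b^2)\ge R_M(\epsilon)$, used in a slightly weaker form in [1], [2]. Theorem 5 is stronger for every $M$ and $\epsilon\le0.05$, once $\mu$ is large enough. For fixed $\epsilon$, (11) shows that the gap between the true slope and Fano's tends to exactly $h(\epsilon)$ as $M\to\infty$.

*b) Achievability:* Sharing a signal helps even with one-bit payloads. A group of $63$ users occupies a six-bit digit and yields $31.5+32\binom{64}{32}2^{-64}\approx34.68$ correct decisions on average. Six single users and $57$ silent ones occupy the same six bits and yield $34.5$.

*c) Additive compression:* The proof of Lemma 1 also works without noise, with signals in any abelian group. The chain rule then gives
$$H\Big(W_1,\dots,W_K\,\Big|\,\sum_jX_j\Big)\le(\ln M+3)\sum_j\epsilon_j.$$
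For uniform bits and $\mathbb F_2$-linear maps, Ancheta's theorem gives the constant $2\ln2$. The example in b) shows that this constant fails over the integers. A bound linear in the number of errors nevertheless holds in every abelian group.

## IV. THE OVERLOADED CHANNEL

We now take $\epsilon=1-1/M-\delta$, so that users must beat guessing by a small margin $\delta$ on average. Throughout this section $\ell=\ln(1/\delta)$.

### A. Result

**Theorem 7** (Maximal density). *Fix $M\ge2$. As $\delta\downarrow0$ and $b\to\infty$, at arbitrary relative rates,*
$$\mu^*\Big(M,b,1-\frac1M-\delta\Big)=(1+o(1))\,\frac{\kappa_M}{M\delta^2}\Big(2+\frac{\ln b}{\ln(1/\delta)}\Big). \tag{12}$$
*The upper bound holds uniformly over all $b\ge1$. Consequently, both $\underline\rho$ and $\overline\rho$ are asymptotic to $\frac M{\kappa_M}\delta^2\ln\frac1\delta$.*

*Proof. Converse.* The margins $\delta_j=1-1/M-\epsilon_j$ have average at least $\delta$. Put $\tau=\delta^2/4$. We claim that, uniformly in $j$,
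$$\int_\tau^1I_j(t)\,dt\ge(1-o(1))\frac{M\ell}{\kappa_M}(2\delta\delta_j-\delta^2). \tag{13}$$
If $\delta_j\le\delta/2$, the right side is nonpositive. If $\delta/2<\delta_j\le\delta\ell^2$, apply Lemma 3, using $\ln(1/\delta_j)\sim\ell$ and $\delta_j^2\ge2\delta\delta_j-\delta^2$. If $\delta_j>\delta\ell^2$, then (1) and Pinsker's inequality give $I_j(t)\ge2\delta_j^2\ge2\ell^2\delta\delta_j$, which suffices.

Let $\alpha=\mu M\delta^2/\kappa_M$. Averaging (13) and applying (9), we obtain
$$(2-o(1))\alpha\ell\le\ln(1+2\alpha b^2\delta^{-4})\le2\alpha+2\ln b+4\ell.$$
Hence $\alpha\le(1+o(1))(2+\ln b/\ell)$.

*Achievability: decoding a group from its sum.* Let $d=M$ and $\xi\sim\mathcal N(0,I_d)$. Choose $x_1,\dots,x_M\in\mathbb Z^d$ with $\sum_vx_v=0$ such that
$$\kappa'=\frac{(\mathbb E\max_v\langle x_v,\xi\rangle)^2}{\sum_v\|x_v\|^2}$$
is as close to $\kappa_M$ as desired. This is possible because centering preserves the numerator and cannot increase the denominator, after which we approximate by rational vectors and rescale.

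Divide a group of $L$ users equally among the $2^dd!$ signed permutation matrices $\Pi$. A user of type $\Pi$ with message $v$ has *symbol* $\Pi x_v$. The sum $S$ of the symbols is centered, with covariance $L\sigma^2I_d$, where $\sigma^2=\sum_v\|x_v\|^2/(Md)$. Suppose the receiver has an estimate
$$\tilde S=S+o_P(\sqrt L). \tag{14}$$
For all users of type $\Pi$, it declares the smallest maximizer $\hat v(\Pi)$ of $\langle\Pi x_v,\tilde S\rangle$.

Let $\zeta_{\Pi,v}$ be the number of users of type $\Pi$ with message $v$, centered and divided by $\sqrt L$. The fraction of correct decisions is
$$\frac1M+\frac1{\sqrt L}\sum_\Pi\zeta_{\Pi,\hat v(\Pi)}.$$
As $L\to\infty$, the pair $(\zeta,\tilde S/\sqrt L)$ converges in law to a jointly Gaussian pair $(\zeta^\infty,\sigma\xi)$. Computing covariances gives
$$\mathbb E[\zeta^\infty_{\Pi,v}\mid\xi]=\frac{\langle\Pi x_v,\xi\rangle}{2^dd!\,M\sigma}.$$
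The decision rule is continuous almost everywhere, and $\zeta$ is bounded in $L^2$. So the expected margin is
$$(1+o(1))\frac{\mathbb E\max_v\langle x_v,\xi\rangle}{M\sigma\sqrt L}=(1+o(1))\sqrt{\frac{\kappa'd}{ML}}.$$
It exceeds $\delta$ if we take $L\sim(1-\eta)\kappa'd/(M\delta^2)$, for any fixed $\eta\in(0,1)$.

*Achievability: conveying the sums.* We serve $k$ groups with $d$ frames of $m$ channel uses each. Every frame carries one coordinate of each group's sum. The density is
$$\frac{kL}{md}\sim(1-\eta)\frac{\kappa'}{M\delta^2}\cdot\frac km.$$
It therefore remains to obtain (14), uniformly over groups, with $k/m$ within an arbitrarily small relative error of $2+\gamma$, where $\gamma=\ln b/\ell$. We describe one frame, in which the symbols are bounded integers and each sum has variance $\sigma^2L$.

By passing to subsequences, assume $\gamma\to\gamma_0\in[0,\infty]$. Choose an integer $a\to\infty$ with $\ln a=o(\min\{\ell,\ln b\})$, and put $q=\lceil a\sqrt L\rceil$. Then $\ln q\sim\ell$.

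If $\gamma_0=\infty$, take $m=1$ and let group $i$ scale its symbols by $q^{i-1}$. The receiver sees
$$y=\sum_{i=1}^kq^{i-1}S_i+z.$$
Modulo $q$, the number $y/q^{i-1}$ equals $S_i$ plus a centered perturbation of variance at most $1+2\sigma^2L/q^2$. Since $q/\sqrt L\to\infty$, its representative in $[-q/2,q/2)$ satisfies (14), uniformly in $i$. Codewords have norm $O(q^{k-1})$, so we may take $k\sim\ln b/\ln q\sim2+\gamma$.

If $\gamma_0<\infty$, fix integers $m\ge1$ and $k'\ge0$ with $k'/m<\gamma_0$ arbitrarily close to $\gamma_0$. When $\gamma_0=0$, take $k'=0$ instead. We use $m$ top groups, $m$ bottom groups and $k'$ middle groups, so that $k/m=2+k'/m$. By Bertrand's postulate there are distinct primes $r_1,\dots,r_m$ in $(q^{k'/m},2^mq^{k'/m}]$.

For each $l\in[m]$, a user in middle group $i$ with symbol $x$ computes the residue of $q^{i-1}x$ modulo $r_l$, in $[0,r_l)$. Let $N_l$ be the sum of these residues over all middle users, and let $S_1,\dots,S_{k'}$ be the middle sums. Then
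$$N_l\equiv N:=\sum_{i=1}^{k'}q^{i-1}S_i\pmod{r_l},\qquad\operatorname{Var}N_l\le k'Lr_l^2.$$
The users scale their symbols or residues so that channel use $l$ has output
$$y_l=a^3r_lS_l^{\rm top}+a^2N_l+\frac a{\sqrt L}S_l^{\rm bot}+z_l.$$
The three layers are recovered as follows.

- *Top.* We have $(y_l-a^2\mathbb EN_l)/(a^3r_l)=S_l^{\rm top}+O_P(\sqrt L/a)$.
- *Bottom.* The last two terms of $y_l$ are $O_P(a)$. With probability tending to one, rounding $y_l$ to a multiple of $a^2$ therefore isolates the first two. The remainder, multiplied by $\sqrt L/a$, is $S_l^{\rm bot}+O_P(\sqrt L/a)$.
- *Middle.* The rounded value gives $ar_lS_l^{\rm top}+N_l$, and hence $N$ modulo $r_l$. The Chinese remainder theorem gives $N$ modulo $\prod_lr_l>q^{k'}$. With probability tending to one, all $|S_i|<q/4$. In that case $|N|<q^{k'}/2$, and the residue determines every $S_i$.

Thus (14) holds for all groups. Codewords have norm $O(a^3q^{k'/m})=o(b)$, so the energy constraint is met. Letting $\eta\downarrow0$ and $\kappa'\uparrow\kappa_M$ proves (12).

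Since the relative rates are arbitrary, we may let $b\to\infty$ first. This gives the statement about the slopes. $\square$

### B. Comparison to the Fano converse and to linear receivers

As $\delta\downarrow0$, we have $R_M(1-1/M-\delta)\sim\frac{M^2\delta^2}{2(M-1)}$. Fano's inequality therefore permits a density of order $\delta^{-2}(\ell+\ln b)$. By (12), this is too large by a factor of order $\ell$, however quickly the energy grows.

For $M=2$ and energy that grows more slowly than any power of $\mu$, (12) says that the best bit error rate is
$$\frac12-\frac{1+o(1)}{\sqrt{\pi\mu}}.$$
This is the error rate of antipodal signaling at signal-to-noise ratio $(2+o(1))/\mu$. With linear receivers and optimal signature sequences, the largest common signal-to-interference ratio is asymptotic to $1/\mu$ [21]. Optimal coding and decoding thus support twice as many users. The factor two comes from the top and bottom layers. Serving a constant factor more users than this requires energy that is a positive power of $\mu$.

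For $M\ge3$, the extremal configuration in (7) is an equilateral triangle with the other $M-3$ points at the origin. An asymptotically optimal user can therefore stay silent for all but three of its messages, however large the fixed payload.
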